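# Regret under Harm Constraints without Confidence Bounds: A Likelihood Recursion Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Maximizing Benefits under Harm Constraints: A Generalized Linear Contextual Bandit Approach* states an explicit $\mathcal O(\sqrt{T\log T})$ regret bound for an $\epsilon_t$-greedy policy. The length of the policy's initialization involves two constants $C_1,C_2$. We make two contributions. (i) We give a short, self-contained proof of the bound when $C_1,C_2$ may depend on the problem instance, though not on the horizon or the confidence level. The policy, the success probability and all three terms of the bound are unchanged. No gap, margin or diversity condition is added, and optimal arms may tie. (ii) We show that this dependence is necessary: **if $C_1,C_2$ are universal constants, the theorem is false.** For any initialization length, the regret on each fixed instance is still $o(\sqrt{T\log T})$ almost surely.

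## 1 INTRODUCTION

In a contextual bandit, a learner sees a context, picks an arm, and observes the outcome of that arm only. When an arm can hurt as well as help, as a drug dose can, two outcomes must be learned together. The paper named in the abstract, cited below as [BH], models each outcome by a generalized linear model and penalizes harm above a threshold. Its Theorem 1 bounds the regret of a policy that explores with probability about $C\log t/t$ and otherwise follows the maximum likelihood estimate (MLE).

The difficulty is that this policy explores only $\mathcal O(\log^2T)$ times. Its loss in a greedy round depends on the estimation error at the played arm and at the optimal arm, and the data directly control only the first.

We resolve this in two steps. First, one recursion for the maximized likelihood shows that the estimate stays near the truth and that the squared errors at played arms sum to $\mathcal O(\log(T/\delta))$. Second, near the truth, the regret of a greedy rule is an arbitrarily small multiple of its error *at the arms it plays*. The Cauchy–Schwarz inequality then finishes the proof.

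The meaning of $C_1,C_2$ matters. The main text of [BH] does not define them, and its appendix was not available to us. Its initialization formula is that of Li et al. (2017, Proposition 1), where the constants are universal, so that is presumably the intended reading. We do not prove the theorem under that reading, because Proposition 1 below refutes it. We prove it with constants that depend on the instance, including the true parameter.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the policy and the complete proof. Section 5 gives the counterexample, and Section 6 concludes.

## 2 RELATED WORK

Four lines of work bear on the result.

**1) Generalized linear bandits:** The only earlier argument for the theorem that we know is that of [BH]. It rests on the directional confidence bound of Li et al. (2017, Theorem 1), whose proof needs a consistency step and a second-order expansion. That bound assumes responses that are independent given the design, which adaptive sampling does not provide. The sketch in [BH] also requires summing errors at optimal arms, whereas the usual determinant argument controls only played arms. Table 1 compares the ingredients.

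Table 1: Ingredients of the two arguments.

| Task | Sketch in [BH] | This paper |
|---|---|---|
| Estimation error | Cited finite-sample normality theorem | One recursion (Lemma 1) |
| Design matrix | Cited random-matrix bound | Scalar Bernstein inequality (Lemma 2) |
| Error at the optimal arm | Confidence widths | Reduced to played arms (Lemma 3) |
| Second derivatives of the links | Used | Not used |

**2) Adaptive regression:** Lemma 1 adapts the least-squares recursion of Lai & Wei (1982), in the follow-the-leader form of Hazan et al. (2007). Lemma 2 uses the Lai–Wei criterion that the smallest design eigenvalue should outgrow $\log t$; see Chen et al. (1999) for generalized linear models. Bounding bandit regret by cumulative prediction error is the approach of Foster & Rakhlin (2020), who use a different policy.

**3) Success of greedy policies:** Bastani et al. (2021) and Kannan et al. (2018) analyze greedy policies for diverse or perturbed contexts. The span of the optimal arms' features is central to Hao et al. (2020) and Papini et al. (2021). Slivkins et al. (2025) characterize greedy success by *self-identifiability*. Lemma 3 can be read as a local, quantitative version of that property, valid on every instance. We know of no earlier statement of it.

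**4) Failure of greedy policies:** It is well known that an unlucky warm start can hide the best arm; see Kannan et al. (2018) and Banihashem et al. (2023). Section 5 applies this mechanism to the schedule of [BH].

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

In round $t$ the learner sees a context $X_t$, pulls $A_t\in\{1,\dots,K\}$, and observes a harm $Y_t\in[0,1]$ and a reward $Z_t\in[0,1]$. Let $\mathcal F_t$ be the history through round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|z\|_Q^2=z^TQz$.

Each $X_t$ is independent of $\mathcal F_{t-1}$ and distributed as $X$. This i.i.d. assumption is implicit in [BH], through its time-independent second moments and its initialization formula.

**1) Models for harm and benefit:** Arm $k$ has a level $u_k$. For known maps $\Phi$ into $\mathbb R^{d_1}$ and $\Psi$ into $\mathbb R^{d_2}$, set

$$w(x,k)=(\Phi(x),u_k\Phi(x)),\qquad v(x,k)=(\Psi(x),u_k\Psi(x),u_k^2\Psi(x)).$$

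Put $W_t=w(X_t,A_t)$ and $V_t=v(X_t,A_t)$. Given $(\mathcal F_{t-1},X_t,A_t)$, the means of $Y_t$ and $Z_t$ are $g(W_t^T\beta)$ and $h(V_t^T\gamma)$, where $g,h$ are increasing. The noises have sub-Gaussian parameters $\sigma_y,\sigma_z>0$. The true parameter is $\eta=(\beta,\gamma)\in\mathbb R^D$, with $D=2d_1+3d_2$.

The MLE $\hat\gamma_t$ maximizes the concave function $b\mapsto\sum_{s\le t}[Z_sV_s^Tb-m_z(V_s^Tb)]$, where $m_z'=h$. The MLE $\hat\beta_t$ is defined likewise, and $\hat\eta_t=(\hat\beta_t,\hat\gamma_t)$.

The assumptions are those of [BH].

A1: $g'(w(x,k)^T\beta')\ge\kappa_y>0$ when $\|\beta'-\beta\|\le1$, and $h'(v(x,k)^T\gamma')\ge\kappa_z>0$ when $\|\gamma'-\gamma\|\le1$.

A2: $g'\le L_g$, $h'\le L_h$, $g''\le M_g$ and $h''\le M_h$.

A3: $\|w(x,k)\|\le1$ and $\|v(x,k)\|\le1$.

A4: $\Sigma_1=\mathbb E[ww^T]$ and $\Sigma_2=\mathbb E[vv^T]$ are positive definite, where the features are evaluated at $X$ and an independent uniform arm.

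Any other rule for choosing the arm gives second moments at most $K\Sigma_i$. Positive definiteness under any rule therefore implies A4.

**2) Regret:** For $b=(\beta',\gamma')$, define

$$f_b(x,k)=h(v(x,k)^T\gamma')-\lambda\big(g(w(x,k)^T\beta')-\theta\big)_+,$$

with penalty $\lambda>0$ and threshold $\theta\in(0,1)$. Let $\pi_b(x)$ be the smallest maximizer of $f_b(x,\cdot)$. An arm is *optimal* at $x$ if it maximizes $f_\eta(x,\cdot)$. The regret is

$$R_T=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\max_kf_\eta(X_t,k)-f_\eta(X_t,A_t)\in[0,1+\lambda].$$

To treat both models at once, let $Q(x,k)=\operatorname{diag}(ww^T,vv^T)$, evaluated at $(x,k)$, and let $G_t=\sum_{s\le t}Q(X_s,A_s)$. Then $0\preceq Q(x,k)\preceq I$, and with $L=L_h+\lambda L_g$,

$$|f_b(x,k)-f_\eta(x,k)|\le L\|b-\eta\|_{Q(x,k)}.\tag{1}$$

An *instance* consists of all the data in this section.

## 4 POLICY DESIGN AND MAIN RESULTS

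The policy is that of [BH], with $\epsilon_t=\min\{1,C\log t/t\}$ and $C>0$.

---

**Algorithm 1:** $\epsilon_t$-greedy policy of [BH]

1. In the first $\tau=mK$ rounds, pull each arm $m$ times in a fixed order.
2. In each round $t>\tau$, *explore* with probability $\epsilon_t$ by pulling a uniformly random arm. Otherwise pull $\pi_{\hat\eta_{t-1}}(X_t)$.

---

If there is no unique MLE, any estimate based on the history may be used.

We use three textbook inequalities.

- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- **Bernstein.** Suppose independent variables in $[-1,1]$ have second moments summing to at most $n$. For $0<x\le1$, their sum is more than $xn$ from its mean with probability at most $2\exp(-x^2n/4)$.
- **Azuma–Hoeffding.** For $n$ adapted variables in $[0,c]$, the sum exceeds the sum of conditional means by more than $c\sqrt{(n/2)\log(1/\delta)}$ with probability at most $\delta$.

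Throughout, $0<\delta\le1/3$, so $\log(t/\delta)\ge1$. The theorem is vacuous for larger $\delta$.

For the analysis only, let $\tilde\gamma_t$ maximize the reward likelihood over the closed unit ball $\mathbb B$ centered at $\gamma$, choosing the maximizer nearest $\gamma$. Define $\tilde\beta_t$ likewise, and put

$$\tilde\eta_t=(\tilde\beta_t,\tilde\gamma_t),\qquad \mathcal E_t=\mathbb E_{t-1}\|\tilde\eta_{t-1}-\eta\|^2_{Q(X_t,A_t)}.$$

The first lemma bounds estimation error and cumulative prediction error together.

**Lemma 1.** *There is a constant $\Gamma$, depending only on $D,\kappa_y,\kappa_z,L_g,L_h$, such that with probability at least $1-\delta$,*

$$\|\tilde\eta_t-\eta\|_{G_t}^2+\sum_{s\le t}\mathcal E_s\le\Gamma\log(t/\delta)\qquad\text{for all }t\ge1.\tag{2}$$

*Proof.* Consider the reward model. Write $\kappa=\kappa_z$, $J=1+L_h$, $P_t=\sum_{s\le t}V_sV_s^T$, and

$$\ell_s(b)=Z_sV_s^T(b-\gamma)-m_z(V_s^Tb)+m_z(V_s^T\gamma).$$

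Let $\Lambda_t=\sum_{s\le t}\ell_s(\tilde\gamma_t)$ and $\xi_t=\ell_t(\tilde\gamma_{t-1})$. For $b\in\mathbb B$, as a function of $V_s^Tb$, the term $\ell_s$ has slope at most $J$ in absolute value and second derivative at most $-\kappa$. Optimality of $\tilde\gamma_t$ on the convex set $\mathbb B$ therefore gives

$$\sum_{s\le t}\ell_s(b)\le\Lambda_t-\frac\kappa2\|b-\tilde\gamma_t\|_{P_t}^2\qquad(b\in\mathbb B).\tag{3}$$

Put $z=\tilde\gamma_t-\tilde\gamma_{t-1}$ and $H_t=P_t+I/t$. Apply (3) at time $t-1$ with $b=\tilde\gamma_t$, and expand $\ell_t$ about $\tilde\gamma_{t-1}$. This gives

$$\Lambda_t-\Lambda_{t-1}-\xi_t\le J|V_t^Tz|-\frac\kappa2\|z\|_{P_t}^2\le\frac{J^2}{2\kappa}\|V_t\|_{H_t^{-1}}^2+\frac{2\kappa}t.$$

The last step uses $\|z\|_{P_t}^2\ge\|z\|_{H_t}^2-4/t$ and then maximizes over $z$. By the rank-one determinant formula and $1-x\le-\log x$,

$$\|V_t\|_{H_t^{-1}}^2=1-\frac{\det(I+tP_{t-1})}{\det(I+tP_t)}\le\log\frac{\det(I+tP_t)}{\det(I+(t-1)P_{t-1})}.$$

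Summing over time and using (3) with $b=\gamma$, we obtain

$$\frac\kappa2\|\tilde\gamma_t-\gamma\|_{P_t}^2\le\Lambda_t\le\sum_{s\le t}\xi_s+\frac{J^2D}{2\kappa}\log(1+t^2)+2\kappa(1+\log t).\tag{4}$$

Now let $y_s=\mathbb E_{s-1}\big[(V_s^T(\tilde\gamma_{s-1}-\gamma))^2\big]$. Expanding $\ell_s$ about $\gamma$, where the linear term has conditional mean zero, gives $\mathbb E_{s-1}\xi_s\le-\kappa y_s/2$. The slope bound gives $\mathbb E_{s-1}\xi_s^2\le J^2y_s$ and $|\xi_s|\le J$.

Take $c=\kappa/(4J^2)$, so that $|c\xi_s|\le1$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E_{s-1}\exp(c\xi_s)\le1-c\kappa y_s/4\le\exp(-c\kappa y_s/4).$$

By Ville's inequality, with probability at least $1-\delta/2$,

$$\sum_{s\le t}\xi_s\le-\frac\kappa4\sum_{s\le t}y_s+\frac1c\log\frac2\delta\qquad\text{for all }t.$$

Substitute this in (4), repeat the argument for the harm model, and add the two bounds. ∎

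The second lemma is the only place where exploration is needed. For $t\ge\tau$, let $n_t=\tau+\sum_{\tau<s\le t}\epsilon_s$.

**Lemma 2.** *For each $\rho\in(0,1)$ there is $N$, depending only on $\rho$ and the instance, such that the following holds with probability at least $1-2\delta$. Inequality (2) holds, and for every $t\ge\tau$ with $n_t\ge N\log(t/\delta)$, the MLE exists uniquely and satisfies*

$$\hat\eta_t=\tilde\eta_t,\qquad\|\hat\eta_t-\eta\|\le\rho.$$

*Proof.* Let $\mu\in(0,1]$ be the least eigenvalue of $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Initialization and exploration rounds contribute to $G_t$ a sum of independent matrices with total mean $n_t\Sigma$. The other rounds contribute a positive semidefinite matrix. Apply Bernstein's inequality to each entry of the first sum, with $x=\mu/(2D)$:

$$\mathbb P\big(\lambda_{\min}(G_t)<\mu n_t/2\big)\le2D^2\exp\big(-\mu^2n_t/(16D^2)\big).$$

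For large $N$, this is at most $\delta/(2t^2)$ whenever $n_t\ge N\log(t/\delta)$. These probabilities sum to less than $\delta$.

Outside these events and the failure event of Lemma 1, we have $\|\tilde\eta_t-\eta\|^2\le2\Gamma/(\mu N)$, which is at most $\rho^2$ for large $N$. Then $\tilde\beta_t$ and $\tilde\gamma_t$ are interior to their balls. By (3), each is a strict local maximizer of a concave function, hence its unique global maximizer. ∎

The third lemma removes the error at the optimal arm. Define the regret and the prediction error of the rule $\pi_b$ by

$$r(b)=\mathbb E\big[\max_kf_\eta(X,k)-f_\eta(X,\pi_b(X))\big],\qquad e(b)=\Big(\mathbb E\|b-\eta\|^2_{Q(X,\pi_b(X))}\Big)^{1/2}.$$

**Lemma 3.** *For each $a>0$ there is $\rho\in(0,1)$ such that $r(b)\le a\,e(b)$ whenever $\|b-\eta\|\le\rho$.*

*Proof.* Otherwise there are $b_n\to\eta$ with $r(b_n)>a\,e(b_n)$. Put

$$z_n=\frac{b_n-\eta}{r(b_n)},\qquad\varphi_n(x)=\|z_n\|_{Q(x,\pi_{b_n}(x))},$$

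so that $\mathbb E\varphi_n(X)^2\le a^{-2}$. Let $\mathcal N_n$ be the set of contexts where $\pi_{b_n}$ is not optimal. There are finitely many arms, so by (1) each $x$ lies in only finitely many $\mathcal N_n$. Hence $\omega_n=\mathbb P(X\in\mathcal N_n)\to0$.

Let $S$ be the linear space of $D\times D$ matrices $Q$ for which the sequence $z_n^TQz_n$ is bounded. Passing to a subsequence can only enlarge $S$, so pass to one that maximizes $\dim S$. Then boundedness along any further subsequence already implies $Q\in S$. Expanding in a basis of $S$ gives a constant $c_S$ with $|z_n^TQz_n|\le c_S^2$ for all $n$ and all $Q\in S$ of operator norm at most $1$.

By Fatou's lemma, $\liminf_n\varphi_n(x)<\infty$ for almost every $x$. For such an $x$, take a subsequence along which $\varphi_n(x)$ is bounded and $\pi_{b_n}(x)$ is a single arm $k$. This arm is optimal at $x$, and $Q(x,k)\in S$. Thus $\|z_n\|_{Q(x,k)}\le c_S$ for *every* $n$.

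Since $f_{b_n}(x,\pi_{b_n}(x))\ge f_{b_n}(x,k)$, inequality (1) bounds the regret of $\pi_{b_n}$ at $x$ by

$$L\,r(b_n)\,\big(\varphi_n(x)+c_S\big)\,\mathbf 1\{x\in\mathcal N_n\}.$$

Take expectations, divide by $r(b_n)$, and apply Cauchy–Schwarz. We get $1\le L(\sqrt{\omega_n}/a+c_S\omega_n)\to0$, a contradiction. ∎

We can now prove the bound of [BH].

**Theorem 1.** *For every instance and every $C>0$, there are constants $C_1,C_2>0$, independent of $T$ and $\delta$, with the following property. Let*

$$B_1=\max\Big\{1,\frac{512M_g^2\sigma_y^2}{\kappa_y^4}\Big(4d_1^2+\log\frac6\delta\Big)\Big\},\qquad B_2=\max\Big\{1,\frac{512M_h^2\sigma_z^2}{\kappa_z^4}\Big(9d_2^2+\log\frac6\delta\Big)\Big\}.$$

*Run Algorithm 1 with $\tau=mK$ at least*

$$\max\left\{\Big(\frac{C_1\sqrt{2d_1}+C_2\sqrt{\log(2/\delta)}}{\lambda_{\min}(\Sigma_1)}\Big)^2+\frac{2B_1}{\lambda_{\min}(\Sigma_1)},\ \Big(\frac{C_1\sqrt{3d_2}+C_2\sqrt{\log(2/\delta)}}{\lambda_{\min}(\Sigma_2)}\Big)^2+\frac{2B_2}{\lambda_{\min}(\Sigma_2)}\right\}.\tag{5}$$

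*Then for each $T\ge\tau$, with probability at least $1-3\delta$,*

$$R_T\le(1+\lambda)\tau\tag{I}$$

$$+\,(1+\lambda)\left(C\frac{(\log T)^2}2-C\frac{(\log\tau)^2}2+\sqrt{\frac{T-\tau}2\log\frac1\delta}\right)\tag{II}$$

$$+\,2\lambda L_g\frac{\sigma_y}{\kappa_y}\sqrt{4d_1(T-\tau)\log\frac6\delta\log\frac T{2d_1}}+2L_h\frac{\sigma_z}{\kappa_z}\sqrt{6d_2(T-\tau)\log\frac6\delta\log\frac T{3d_2}}.\tag{III}$$

*Proof.* Define $a$ by $a\sqrt{3\Gamma}=2L_h\sigma_z\sqrt{6d_2}/\kappa_z$. Take $\rho$ from Lemma 3, and then $N$ from Lemma 2. Since $\sum_{s\le t}\epsilon_s\sim\frac C2\log^2t$, there is $t_0\ge D^2$ such that this sum is at least $2N\log t$ for all $t\ge t_0$.

Set $C_1=\sqrt{t_0}$ and $C_2=\sqrt{2N}$. As $\lambda_{\min}(\Sigma_i)\le1$, condition (5) gives $\tau\ge t_0+2N\log(1/\delta)$. So for every $t\ge\tau$,

$$n_t\ge\max\Big\{\tau,\sum_{s\le t}\epsilon_s\Big\}\ge N\log(t/\delta).$$

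On the event of Lemma 2, every $t>\tau$ therefore has $\hat\eta_{t-1}=\tilde\eta_{t-1}$ within $\rho$ of $\eta$. Round $t$ is greedy with probability $1-\epsilon_t$, so $\mathcal E_t\ge(1-\epsilon_t)\,e(\hat\eta_{t-1})^2$. Lemma 3 gives

$$\mathbb E_{t-1}\Delta_t\le(1+\lambda)\epsilon_t+(1-\epsilon_t)\,r(\hat\eta_{t-1})\le(1+\lambda)\epsilon_t+a\sqrt{\mathcal E_t}.\tag{6}$$

Sum (6) using Cauchy–Schwarz and (2), and apply Azuma–Hoeffding to $\Delta_{\tau+1},\dots,\Delta_T$. With probability at least $1-3\delta$,

$$R_T\le(1+\lambda)\Big(\tau+\sum_{\tau<t\le T}\epsilon_t+\sqrt{\frac{T-\tau}2\log\frac1\delta}\Big)+a\sqrt{\Gamma(T-\tau)\log\frac T\delta}.$$

The function $\log x/x$ decreases for $x\ge3$, so the sum of the $\epsilon_t$ is at most $C\int_\tau^T\frac{\log x}x\,dx$. This yields (I) and (II).

Finally, $T\ge(3d_2)^2$ implies $\log\frac T\delta\le3\log\frac6\delta\log\frac T{3d_2}$. By the choice of $a$, the remaining term is at most the second summand of (III). ∎

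The asymptotic rate needs no condition on the initialization. In particular, it holds when $\tau$ is computed from universal constants.

**Corollary 1.** *For every instance, every $C>0$ and every $m\ge1$, almost surely $R_T=o(\sqrt{T\log T})$.*

*Proof.* Fix any $a>0$ and $\delta$, and take $\rho,N$ from Lemmas 3 and 2. We have $n_t\ge N\log(t/\delta)$ for all large $t$. On the event of Lemma 2, (6) thus holds for all large $t$, and

$$\sum_{t\le T}\mathbb E_{t-1}\Delta_t\le\mathcal O(\log^2T)+a\sqrt{\Gamma T\log(T/\delta)}.$$

Since $\exp(x)\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{t\le T}(\Delta_t-2\mathbb E_{t-1}\Delta_t)/(1+\lambda)\big)$ is a nonnegative supermartingale. By Ville's inequality it is almost surely bounded. Hence $\limsup_TR_T/\sqrt{T\log T}\le2a\sqrt\Gamma$ with probability at least $1-2\delta$. Let $a,\delta\to0$. ∎

**Remark 4.1.** *The radius $\rho$ is explicit when the optimal arm $k^*(X)$ is almost surely unique.* Let $\nu$ be the least positive eigenvalue of $\Sigma^*=\mathbb EQ(X,k^*(X))$, with $\nu=1$ if $\Sigma^*=0$. Let $\omega$ be the probability that the two best arms differ in value by at most $2L\rho$. For $\|b-\eta\|\le\rho$, the rule $\pi_b$ errs with probability at most $\omega$. Almost surely $Q(X,k^*(X))$ has its range in that of $\Sigma^*$, so it is at most $\Sigma^*/\nu$. If $\omega\le\nu/2$, then $e(b)^2\ge\frac12\|b-\eta\|_{\Sigma^*}^2$, and (1) gives

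$$r(b)\le L\big(\sqrt\omega+\omega\sqrt{2/\nu}\big)e(b)\le2L\sqrt\omega\,e(b).$$

Thus any $\rho\in(0,1)$ with $\omega\le\min\{\nu/2,\ a^2/(4L^2)\}$ works.

## 5 A COUNTEREXAMPLE FOR UNIVERSAL CONSTANTS

The constants cannot be chosen independently of the true parameter, even if they may depend on everything else in the instance.

**Proposition 1.** *Fix $\lambda>0$. There are an absolute constant $p_0>0$ and instances indexed by $m$, differing only in $\gamma$, with the following property. For any $C,C_1,C_2>0$, there are $\delta_m\to0$ and $T_m\to\infty$ such that, for all large $m$, with $\delta=\delta_m$ and $T=T_m$:*

- *expression (5) equals $mK$;*
- *with $\tau=mK$, the sum (I)+(II)+(III) is $\mathcal O(\sqrt T\log^3T)$;*
- *with probability at least $p_0$, Algorithm 1 has $R_T\ge T/(5\log^{5/2}T)$.*

*Proof.*

**1) The instances:** Take $K=3$, $(u_1,u_2,u_3)=(-1,0,1)$, $\Phi=\Psi\equiv1/2$, identity links, $\theta=1/2$ and $Y_t\equiv0$. The three vectors $v(x,k)$ form a basis of $\mathbb R^3$. We can therefore choose $\gamma$ so that the mean rewards are

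$$\tfrac12+\alpha,\quad\tfrac12,\quad\tfrac12,\qquad\text{where }\alpha=\frac1{4\sqrt m}.$$

The reward noise is $\pm1/4$ with independent fair signs. Assumptions A1–A4 hold with $\kappa_y=\kappa_z=L_g=L_h=1$ and $M_g=M_h=0$, and we may take $\sigma_y=\sigma_z=1/4$. The fitted harm is zero, and the fitted reward of each arm is its sample mean.

Expression (5) does not depend on $m$. It is continuous in $\delta$ and has order $\log(1/\delta)$ as $\delta\to0$. For large $m$ it therefore equals $3m$ at some $\delta_m$ with $\log(1/\delta_m)=\Theta(m)$. Put $T=\lceil\exp(m^{1/5})\rceil$. Then $m\le\log^5T$, which gives the second claim.

**2) The failure event:** Generate the noise from a separate sequence of signs for each arm, which does not change the law of the process. Let $S_{k,n}$ be the sum of the first $n$ signs of arm $k$. Consider three independent events.

- $S_{1,m}\le-7\sqrt m$. By the central limit theorem, this has probability tending to a positive absolute constant.
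- $S_{2,n}/n>-2/\sqrt m$ for all $n\ge m$. Doob's maximal inequality for the reverse martingale $S_{2,n}/n$ bounds the failure probability by $\frac m4\mathbb E(S_{2,m}/m)^2=\frac14$.
- There are at most $\sqrt m$ exploration rounds up to time $T$. Their expected number is $\mathcal O(m^{2/5})$, so this has probability tending to $1$.

For large $m$, all three occur with probability at least an absolute constant $p_0>0$. Suppose they do.

Until a greedy round selects arm 1, its number of pulls $n$ after initialization satisfies $m\le n\le m+\sqrt m\le2m$. Hence $S_{1,n}\le-6\sqrt m$, and its sample mean is at most $\frac12+\alpha-3\alpha=\frac12-2\alpha$. The sample mean of arm 2 always exceeds $\frac12-2\alpha$. So no greedy round up to $T$ selects arm 1, and for large $m$,

$$R_T\ge\alpha\,(T-3m-\sqrt m)\ge\frac T{5\log^{5/2}T}.\qquad∎$$

Since $3\delta_m<p_0$ eventually, this refutes the theorem with universal constants.

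## 6 CONCLUSION

The regret bound of [BH] follows from one likelihood recursion and a local comparison between greedy regret and prediction error at played arms. The proof requires the initialization constants to depend on the true parameter, and Proposition 1 shows that no proof can avoid this. The finite-horizon guarantee therefore gives no parameter-free rule for choosing $\tau$, although the asymptotic rate holds for every choice. When optimal arms tie with positive probability, our argument gives no explicit value for the constants.

## REFERENCES

[BH] *Maximizing Benefits under Harm Constraints: A Generalized Linear Contextual Bandit Approach.* Manuscript.

K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

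K. Chen, I. Hu and Z. Ying. Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Annals of Statistics*, 1999.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

B. Hao, T. Lattimore and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

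M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric and M. Pirotta. Leveraging good representations in linear contextual bandits. *ICML*, 2021.

A. Slivkins, Y. Xu and S. Zuo. Greedy algorithms for structured bandits: A sharp characterization of asymptotic success / failure. *NeurIPS*, 2025.
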